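# The Complexity of the Strategy Derived by Small Progress Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazda and Willemse extended the Small Progress Measures algorithm so that a single pass also yields a winning strategy for player odd. This strategy depends on the order of the liftings. We study how fast it can be computed by any method. For round-robin lifting on sparse games with a fixed number $d\ge2$ of priorities, their bound $O(n^{\lfloor d/2\rfloor+1})$ has the optimal exponent, assuming the Strong Exponential Time Hypothesis. Under the same assumption, for $d\ge6$, choosing the order afresh in every sweep saves at most 2 in the exponent. For unbounded $d$, it is PSPACE-hard to produce the outcome of any order that attends to all vertices about equally often. This covers first-in-first-out work lists and, with high probability, uniformly random lifting. In contrast, if the least significant priorities are always lifted first, the outcome can be computed by solving polynomially many parity games.

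## 1 Introduction

In a parity game, players *even* and *odd* move a token forever through a graph whose vertices carry priorities. Even wins if the least priority seen infinitely often is even. Verification and synthesis need both the winning regions and winning strategies, which serve as counterexamples and controllers.

Jurdziński's Small Progress Measures algorithm (SPM) [11] repeatedly *lifts* vertex labels until they are stable. The final labels give the regions and a strategy for even. Gazda and Willemse [8] showed that a strategy for odd can be read from the intermediate labels. When the first vertex reaches the top label, its successor with the largest current label is a winning move. Their algorithm, Solve, finds both strategies in time $O(dm(n/\lfloor d/2\rfloor)^{\lfloor d/2\rfloor})$ for $n$ vertices, $m$ edges and $d$ priorities.

Finding *some* winning strategy has since become much cheaper. It takes quasi-polynomial time [4], and $\tilde O(mn)$ time for fixed $d$ [12]. Recent preprints give polynomial time; see Comin [5], who refines an algorithm of OpenAI. One may therefore hope to accelerate Solve by skipping its long stretches of lifting while keeping its output. Lower bounds on the number of liftings, such as the one in [11], do not exclude this.

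Our *first* contribution is a set of lower bounds on every algorithm that reproduces the strategy of Solve. Put $h=\lfloor d/2\rfloor$. For fixed $d$ and $m=O(n)$, the upper bound of [8] is $O(n^{h+1})$.

- For round-robin lifting and $d\ge 2$, time $O(n^{h+1-\varepsilon})$ would refute the Strong Exponential Time Hypothesis, SETH (Section 3).
- For $d\ge6$, time $O(n^{h-1-\varepsilon})$ would refute SETH even if the algorithm may choose the order within each sweep (Section 4).
- For unbounded $d$, the task is PSPACE-hard even if the algorithm may choose any *balanced* order (Section 5). A single game forces all such orders to carry out the same computation.

Our *second* contribution shows that some restriction on the order is needed. For one natural lifting policy, the exact output of Solve can be computed with polynomially many calls to a parity game solver (Section 6). Thus the lifting policy, which has no effect on the final measure, determines whether the run can be shortcut.

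The closest earlier result is due to Fearnley and Savani [7]: predicting the strategy found by all-switches strategy improvement is PSPACE-complete. It followed similar results for simplex pivoting rules [1, 6]. Balaji et al. [2] proved EXPTIME-completeness for value iteration on Markov decision processes with a given horizon. Each of these results fixes one deterministic rule. The simulation of machines by synchronous and/or iteration is also known, for example from one-letter alternating automata [10], and Section 3 adapts it. The main difficulty in Sections 4 and 5 is that the reduction does not know the order of the updates. We know of no earlier hardness result for the strategy of [8].

## 2 Preliminaries

### 2.1 Progress Measures as Numbers

We write $\Diamond$ for player even and $\Box$ for player odd. Priorities lie in $\{0,\dots,d-1\}$, and $V_p$ is the set of vertices of priority $p$. Self-loops are allowed. We say that $w$ *reads* $u$ if there is an edge from $w$ to $u$. A game is *sparse* if $m\le3n$.

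A label of SPM is $\top$ or a tuple with one digit per odd priority, ordered lexicographically. Digit $j$, for $1\le j\le h$, has radix $b_j=|V_{2j-1}|+1$. Put
$$B_j=b_{j+1}\cdots b_h,\qquad N=B_0,\qquad \lfloor x\rfloor_j=B_j\lfloor x/B_j\rfloor .$$
We identify the tuples with $0,\dots,N-1$ and $\top$ with $N$. The *rank* of priority $p$ is $j=\lceil p/2\rceil$. The progress operation of SPM becomes
$$\mathrm{prog}_p(x)=\begin{cases}\lfloor x\rfloor_j&p\text{ even},\\ \min(N,\lfloor x\rfloor_j+B_j)&p\text{ odd}.\end{cases}$$
In particular, priority $2h-1$ adds one.

A *measure* is a map $\rho:V\to\{0,\dots,N\}$. For $w$ of priority $p$, consider the values $\mathrm{prog}_p(\rho(u))$ over the vertices $u$ that $w$ reads. Let $F_w(\rho)$ be their minimum if $\Diamond$ owns $w$, and their maximum otherwise. An *attempt* at $w$ replaces $\rho(w)$ by $\max(\rho(w),F_w(\rho))$. It is a *lifting* if it changes $\rho$. Since $F_w$ is monotone, every measure obtained from zero by attempts satisfies
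$$\rho(w)\le F_w(\rho).\tag{1}$$

### 2.2 The Extended Algorithm and Its Schedules

We use the following facts about Solve [8, Algorithm 2].

Its *lifting loop* lifts vertices of a set $W$ until none is liftable or one reaches $N$. The loop is executed $O(n)$ times, and all other work takes polynomial time. The first execution starts with $W=V$ and $\rho=0$. Suppose it ends with a $\Box$-vertex $v$ of rank $j$ reaching $N$. Then odd's move $\sigma(v)$ is set, permanently, to a successor $u$ that maximises $\lfloor\rho(u)\rfloor_j$.

A *schedule* is an infinite sequence of vertices. A run *follows* it if the first execution of the loop makes its attempts in that order.

**Definition 1.** A *sweep schedule* is a concatenation of permutations of $V$, called sweeps. The *round-robin* schedule repeats the order in which the input lists the vertices. For $0<\alpha<1$, a schedule is *$\alpha$-balanced* if, for all $w$ and $i$, the number of occurrences of $w$ among its first $i$ entries differs from $i/n$ by at most $n+i^\alpha$.

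Sweep schedules are $\alpha$-balanced for every $\alpha$. Two other common policies also fit the definition. The *FIFO policy* starts with all vertices in a queue and repeatedly removes and attempts the first one. After a lifting it appends those predecessors of the vertex that are not queued. The *random policy* lifts a uniformly chosen liftable vertex.

**Lemma 1.** The FIFO policy follows a sweep schedule. The random policy follows a $2/3$-balanced schedule with probability at least $1-12ne^{-\sqrt n}$.

*Proof.* Divide the FIFO run into rounds, each processing the vertices queued at its start. A vertex outside the queue is not liftable. Attempts at all such vertices can therefore be inserted at the start of the round without effect, which turns the round into a sweep.

The random policy is obtained by making independent uniform attempts. Put $\lambda=n+i^{2/3}$. Then $\lambda\ge i^{2/3}$ and $\lambda\ge n^{1/4}i^{1/2}$, so $2\lambda^2/i\ge i^{1/3}+\sqrt n$. By Hoeffding's inequality and a union bound, balance fails with probability at most
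$$2ne^{-\sqrt n}\sum_{i\ge1}e^{-i^{1/3}}\le12ne^{-\sqrt n}.\qquad∎$$

### 2.3 Source Problems and Conventions

A *machine* consists of a monotone circuit $C:\{0,1\}^I\to\{0,1\}^I$ and an initial state $a$, where $0,1\in I$. It *answers $\beta\in\{0,1\}$ within $M$ steps* if, for all $t\ge M$, coordinate $\beta$ of $C^t(a)$ is 1 and coordinate $1-\beta$ is 0. Monotonicity is no restriction, since we can carry each bit together with its negation. In particular, an instance of a PSPACE problem can be turned in polynomial time into a machine that gives its answer within $2^{|I|}$ steps.

The problem *$s$-OV* gives $s$ sets, each of $q$ Boolean vectors of dimension $\lceil\log^2q\rceil$. It asks whether one can pick a vector from each set so that every coordinate is 0 in some picked vector. SETH implies that, for all $s\ge2$ and $\varepsilon>0$, it cannot be solved in time $O(q^{s-\varepsilon})$. This is Williams's reduction [14], with the variables split into $s$ groups, after sparsification [9].

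Each of our games has a vertex $z$ of priority 0 that reads all other vertices. Its value stays 0 until some vertex reaches $N$. A *padding vertex* reads only $z$ and is read only by $z$, so it cannot be the first to reach $N$. Padding of odd priority sets the radices. Padding of even priority makes the game sparse and supplies missing even priorities, with linear growth in size. Every vertex will have a path to $z$, so the games are strongly connected.

Until the first value reaches $N$, the run agrees with the *uncapped run*, in which we omit the minimum with $N$ and hold vertices of priority 0 at zero. Sections 3–5 analyse the uncapped run.

Each game also has a $\Box$-vertex $v$, of odd priority $p$, with exactly two successors $u_0,u_1$. A run *selects* $u_\beta$ if $v$ is the first vertex to reach $N$, and $\mathrm{prog}_p(\rho(u_{1-\beta}))<N$ at that moment. Solve then returns $\sigma(v)=u_\beta$.

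## 3 Round-robin lifting

When the order is known, a bit can be stored as a lead of one over a steadily growing base value.

Take a machine $(C,a)$ that answers $\beta$ within $M$ steps. By inserting copy gates, arrange $C$ in layers $1,\dots,D$, with $D\ge4$. Layer 1 holds the inputs, every other layer reads only the preceding one, and each of the last three layers holds the outputs.

Make every gate a vertex, owned by $\Diamond$ for AND and by $\Box$ for OR. Add a vertex $o$ reading $z$. Input $i$ is owned by $\Box$. It reads $z$, output $i$ of layer $D$, and also $o$ if $a_i=1$. Let $u_0,u_1$ be outputs 0 and 1 of layer $D-2$. All gates, $o$ and $v$ have priority $2h-1$.

Pad all radices to a common multiple $b$ of $D$ with $b^h\ge MD$. List the vertices in this order: $z$, $o$, the padding, layers $1$ to $D-2$, then $v$, then the last two layers.

**Lemma 2.** The round-robin run selects $u_\beta$.

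*Proof.* We claim that in sweep $t$ a gate of layer $j$ receives the value
$$(t-1)D+j+\gamma,$$
where $\gamma$ is its truth value on input $C^{t-1}(a)$. For layer 1 in sweep 1, this holds because $\rho(o)=1$. In later sweeps, input $i$ reads $(t-1)D+C^{t-1}(a)_i$ from layer $D$, which dominates $o$ and $z$. In the other layers, minimum and maximum act on $\gamma$ as AND and OR, and the priority adds one. Each new value exceeds the old one, so the claim follows by induction.

Before sweep $N/D$, all gates and $v$ have value at most $N-D+1$. In sweep $N/D$, the first $D-2$ layers stay below $N$. As $N/D\ge M$, they leave $\rho(u_\beta)=N-1$ and $\rho(u_{1-\beta})=N-2$. The next attempt lifts $v$ to $N$. ∎

**Theorem 1.** Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. No algorithm running in time $O(n^{\lfloor d/2\rfloor+1-\varepsilon})$ computes, for every sparse game with $d$ priorities, the strategy for $\Box$ that Solve returns under round-robin lifting.

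*Proof.* Take an instance of $(h+1)$-OV. By duplicating vectors, assume that $q$ is a power of two. The state of our machine holds an index into each of the first $h$ sets, and a success bit. One step looks up these $h$ vectors and tests them against all $q$ vectors of the last set in parallel. It records any success and advances to the next tuple of indices.

The circuit has size $\tilde O(q)$ and polylogarithmic depth, so its size after layering is still $\tilde O(q)$. The machine answers within $q^h$ steps, so we can take $b=\tilde O(q)$. The game has $\tilde O(q)$ vertices and is built in time $\tilde O(q)$. By Lemma 2, $\sigma(v)$ decides the instance. ∎

## 4 Arbitrary sweeps

The previous construction fails for an unknown order, because a value may cross a long path in one sweep or advance by only one edge. However, a $\Box$-vertex of priority $2h-1$ with a self-loop gains exactly one per sweep once it is at least as large as its other successors. We use such vertices as clocks, and let the digits of a clock enumerate candidate solutions. A solution pushes one further clock ahead, and that lead is never lost.

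### 4.1 The construction

Let $h\ge3$, and let $X_1,\dots,X_{h-1}$ be an instance of $(h-1)$-OV, with $X_j=\{x_{j,0},\dots,x_{j,q-1}\}$. We may assume that $X_1$ has no zero vector. Put $Q=4q$ and $b=16hQ$. All radices will be $b$, so $B_j=b^{h-j}$. In this section $2\le j\le h-1$ and $0\le i<q$. Define
$$K=Q(B_2+\dots+B_{h-1}),\qquad K_{j,i}=Q(B_2+\dots+B_j)-4iB_j .$$
Then $K<B_1$ and
$$4iB_j\le K-K_{j,i}<(4i+1)B_j.\tag2$$
Write $\rho_t$ for the measure after sweep $t$.

*Constants.* Build a path in which the first vertex reads $z$ and each later vertex reads the previous one. It has $Q$ vertices of each priority $3,5,\dots,2h-3$, in that order, followed by one more of priority $2h-3$. Its values are final after $hQ-1$ sweeps. They include $K$, $K+b$ and all $K_{j,i}$.

*Clocks.* For each of these values $\kappa$, the clock $c_\kappa$ is a $\Box$-vertex of priority $2h-1$. It reads itself and the path vertex with final value $\kappa$. Hence
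$$\rho_t(c_\kappa)\le\kappa+t\ \text{ for all }t,\qquad \rho_t(c_\kappa)\ge\kappa+t-hQ\ \text{ for }t\ge hQ.\tag3$$

*Digit tests.* The vertex $e_{j,i}$ has priority $2j-3$ and reads $c_{K_{j,i}}$. The vertex $f_{j,0}$ has priority $2j-2$ and reads $c_K$. For $1\le s\le Q$, the vertex $f_{j,s}$ has priority $2j-1$ and reads $f_{j,s-1}$.

*Formula.* Using vertices of priority $2h-2$, owned by $\Diamond$ for AND and by $\Box$ for OR, build
$$y_{j,i}=e_{j,i}\wedge f_{j,4i+4},\qquad \mathit{out}=\bigvee_{x\in X_1}\ \bigwedge_{l:\,x[l]=1}\ \bigvee_{(j,i):\,x_{j,i}[l]=0}y_{j,i}.$$
There is one shared inner OR for each coordinate $l$, and it also reads $z$. All inputs of these gates hold multiples of $b$, so the gates do no rounding.

*Output.* The $\Box$-vertex $w_1$ has priority $2h-1$ and reads itself and $\mathit{out}$. Put $w_0=c_{K+b}$. For each $\beta$, a new vertex reads $w_\beta$ and is read by $u_\beta$. These two new vertices, $u_0$, $u_1$ and $v$ have priority 1.

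Each odd priority has been used fewer than $b$ times, so we can pad all radices to $b$. The game has size $\tilde O(q)$.

### 4.2 Correctness

**Lemma 3.** Consider any sweep schedule. If the instance has no solution, then $\rho_t(w_1)\le K+t+1$ for all $t$. If it has one, then $\rho_t(w_1)\ge K+t+2b$ whenever $K+t\ge2B_1$.

*Proof.* Fix $t$, put $c=K+t$, and call a vertex *ahead* if its value in $\rho_t$ exceeds $c$. By (1)–(3),
$$\rho_t(e_{j,i})\le\lfloor c-4iB_j\rfloor_{j-1}+B_{j-1},\qquad \rho_t(f_{j,s})\le\lfloor c\rfloor_{j-1}+sB_j.\tag4$$
If $y_{j,i}$ is ahead, then so are both its inputs, and (4) gives
$$4iB_j\le c-\lfloor c\rfloor_{j-1}<(4i+4)B_j .$$
Thus at most one $y_{j,i}$ is ahead for each $j$. If $\mathit{out}$ is ahead, then by (1) these vertices satisfy the formula. This yields a solution, where we pick an arbitrary vector for any $j$ with no such vertex. So if there is no solution, $\rho_t(\mathit{out})\le K+t$ for all $t$, and the first claim follows by induction.

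Now suppose that a solution uses the indices $i_j$. Put
$$c^*=B_1+\sum_j(4i_j+1)B_j+b/2,\qquad t^*=c^*-K,\qquad P_j=\lfloor c^*\rfloor_{j-1}.$$
Then $c^*<2B_1$, $t^*>b/2$, and
$$P_j+(4i_j+1)B_j+b/2\le c^*<P_j+(4i_j+2)B_j .$$
By (2) and (3), both $c_K$ and $c_{K_{j,i_j}}$ have reached $P_j$ after sweep $t^*-b/4$. Within $Q+2$ more sweeps, $y_{j,i_j}$ reaches $P_j+(4i_j+4)B_j$, which exceeds $c^*+2b$. Four further sweeps carry this bound through the formula to $w_1$. Since $Q+6\le b/4$, we have $\rho_{t^*}(w_1)\ge c^*+2b$. From then on, $w_1$ gains at least one per sweep. ∎

**Theorem 2.** Assume SETH, and fix $d\ge6$ and $\varepsilon>0$. No algorithm running in time $O(n^{\lfloor d/2\rfloor-1-\varepsilon})$ outputs, for every sparse game with $d$ priorities, a strategy for $\Box$ that Solve returns under some sweep schedule.

*Proof.* Let $\beta=1$ if the instance has a solution, and $\beta=0$ otherwise. It suffices to show that every sweep schedule selects $u_\beta$.

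Put $g=K+2b$ if $\beta=1$, and $g=K+b-hQ$ if $\beta=0$. By Lemma 3 and (3), whenever $K+t\ge2B_1$,
$$\rho_t(w_\beta)\ge g+t,\qquad \rho_t(w_{1-\beta})\le g+t-b/2 .$$
This applies from $t_1=N-3B_1-g$ onwards. So $w_\beta$ has reached $N-3B_1$ after sweep $t_1$, and $v$ has reached $N$ after sweep $t=t_1+3$.

We bound the other values after that sweep, using $K+t\le N-3B_1+3$. By (3) and (4), all constants, clocks, digit tests and gates have value at most $K+t+B_1<N$. The value of $\mathit{out}$ after any sweep $t'$ is at most $K+t'+QB_2$. Hence $w_0$ and $w_1$ have value at most $K+t+B_1/2<N-2B_1$, and the four vertices between them and $v$ have value at most $N-B_1$. Thus $v$ was the first to reach $N$.

Finally, $\rho_t(w_{1-\beta})<N-3B_1$, so $\rho_t(u_{1-\beta})\le N-2B_1$. The run selects $u_\beta$. ∎

## 5 Balanced schedules

Under a balanced schedule, clocks drift apart. We therefore encode a bit by the *time* at which a vertex reaches a given value, with early meaning true. Computing with arrival times is known in hardware design as race logic [13].

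The key gadget is a $\Diamond$-vertex with a self-loop, which follows a jump in its other successor in unit steps. The jumps can be exponentially large. This gives a delay that dominates all the timing errors accumulated in an exponentially long computation.

### 5.1 The construction

Take a machine $(C,a)$ that answers $\beta$ within $2^{|I|}$ steps. Put $k=|I|+2$. We choose $h>k$ later. There are three kinds of vertices:

- a *gate* has priority $2k$;
- a *step* has priority $2k-1$ and is owned by $\Box$;
- a *ramp* has priority $2h-1$, is owned by $\Diamond$, and has a self-loop besides the edge listed below.

| Vertex ($i\in I$) | Kind | Reads |
|---|---|---|
| $o$ | step | $z$ |
| $s_i$ | step | output $i$ of $C$ |
| $r_i$ | ramp | $s_i$ |
| $g_i$ | $\Box$-gate | $r_i$ and $z$; also $o$ if $a_i=1$ |
| $r_i'$ | ramp | $g_i$ |
| input $x_i$ of $C$ | gate | $r'_i$ |
| other gates of $C$ | $\Diamond$-gate for AND, $\Box$-gate for OR | their inputs |
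| $u_0$, $u_1$ | step | $x_0$, $x_1$ respectively |
| $v$ | step | $u_0$ and $u_1$ |

Add one padding vertex of each priority $1,\dots,2h-1$. Put $U=B_k$ and $L=N/U$. Then $U\ge2^{h-k}$ and $L\ge2^k\ge2^{|I|}+3$, and $L$ does not depend on $h$. Gates and steps always hold multiples of $U$.

### 5.2 Arrival times

Fix an $\alpha$-balanced schedule, and let its $i$-th attempt take place at time $i/n$. Our conclusions will concern times before $H=2LU$, so we may replace the schedule after time $H$ by round-robin. Put
$$E=n+(nH)^\alpha+1,\qquad\Delta=2E+1 .$$
For every real $t\ge0$, the number of attempts at any vertex up to time $t$ is within $E$ of $t$. Hence its $i$-th attempt after time $t$ occurs within $2E$ of time $t+i$.

Let $T_w(\ell)$ be the time at which $w$ reaches $\ell U$. We compare it with an ideal time $\tau_w(\ell)$, measured in units of $U$. Set $\tau_w(0)=0$. For $\ell\ge1$, set $\tau_z(\ell)=\infty$ and
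$$\tau_w(\ell)=\begin{cases}\max_u\tau_u(\ell)&w\text{ a }\Diamond\text{-gate},\\ \min_u\tau_u(\ell)&w\text{ a }\Box\text{-gate},\\ \min_u\tau_u(\ell-1)&w\text{ a step},\\ \max(\tau_w(\ell-1),\tau_u(\ell))+1&w\text{ a ramp},\end{cases}$$
where $u$ ranges over the successors other than $w$. For fixed $\ell$ these dependencies are acyclic, because the feedback around $C$ passes through the steps $s_i$.

**Lemma 4.** For every vertex $w$ in the table, either $T_w(\ell)$ and $\tau_w(\ell)$ are both infinite, or $|T_w(\ell)-U\tau_w(\ell)|\le\ell n\Delta$.

*Proof.* We show that $T$ obeys the recurrence of $U\tau$, with error at most $\Delta$ in each equation.

A gate reaches $\ell U$ at its first attempt after all its successors (for $\Diamond$) or one of them (for $\Box$) have done so. A step reaches $\ell U$ at its first attempt after a successor reaches $(\ell-1)U$. In both cases the wait is at most $\Delta$.

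Let $w$ be a ramp reading $u$. An attempt at $w$ adds one if $\rho(w)\le\rho(u)$, and otherwise does nothing. Put $t=\max(T_w(\ell-1),T_u(\ell))$. If $t=T_w(\ell-1)$, then $\rho(w)=(\ell-1)U$ at time $t$. Otherwise $\rho(u)\le(\ell-1)U$ just before time $t$, because $u$ holds multiples of $U$. By (1), $\rho(w)$ is then $(\ell-1)U$ or $(\ell-1)U+1$. So exactly $U$ or $U-1$ further attempts bring $w$ to $\ell U$, and $|T_w(\ell)-t-U|\le\Delta$.

Minimum and maximum do not amplify errors. Order the vertices according to the dependencies for fixed $\ell$. By induction, the error at the $i$-th vertex is at most $((\ell-1)n+i)\Delta$. ∎

**Lemma 5.** Write $a^\ell=C^{\ell-1}(a)$. For all $\ell\ge1$,
$$\tau_{g_i}(\ell)=2\ell-1-a^\ell_i,\qquad \tau_{r'_i}(\ell)=2\ell-a_i^\ell,$$
$$\tau_{s_i}(\ell+1)=2\ell-a_i^{\ell+1},\qquad\tau_{r_i}(\ell+1)=2\ell+1-a_i^{\ell+1}.$$
Moreover, a gate $w$ of $C$ with truth value $\gamma$ on input $a^\ell$ has $\tau_w(\ell)=2\ell-\gamma$.

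*Proof.* We use induction on $\ell$. Since $\tau_o(1)=\tau_{s_i}(1)=0$ and $\tau_{r_i}(1)=1$, the formula for $g_i$ holds at $\ell=1$. For $\ell\ge2$ we have $\tau_o(\ell)=\infty$, so it follows from the formula for $r_i$.

Next, $\tau_{r'_i}(\ell-1)\le2\ell-2\le\tau_{g_i}(\ell)$, which gives the formula for $r'_i$ and hence for $x_i$. On numbers of the form $2\ell-\gamma$, maximum acts as AND and minimum as OR. This gives the formulas for the gates of $C$ and for $s_i$. Finally, $\tau_{r_i}(\ell)\le2\ell-1\le\tau_{s_i}(\ell+1)$, which gives the formula for $r_i$. ∎

**Theorem 3.** Fix $0<\alpha<1$ and a language in PSPACE. From any word one can construct, in polynomial time, a sparse, strongly connected game with vertices $v,u_0,u_1$ such that the following holds. Under every $\alpha$-balanced schedule, Solve returns $\sigma(v)=u_1$ if the word is in the language, and $\sigma(v)=u_0$ otherwise.

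*Proof.* Apply the construction to a machine for the word. We have $\Delta\le9nLU^\alpha$. Choose $h$ so that
$$U^{1-\alpha}>18n^2L^2 .$$
Here $U\ge2^{h-k}$, while $n$ grows linearly with $h$ and $L$ stays fixed. So $h=O(|I|+\log|C|)$ suffices. Now $Ln\Delta<U/2$, so Lemma 4 bounds all errors for $\ell\le L$ by less than $U/2$.

The state $a^{L-2}=C^{L-3}(a)$ shows the answer $\beta$. By Lemma 5,
$$\tau_v(L)=\tau_{u_\beta}(L-1)=2L-5,\qquad\tau_{u_{1-\beta}}(L-1)=2L-4,$$
and $\tau_w(L)\ge2L-3$ for every $w\ne v$ in the table. Consider the time $(2L-\tfrac92)U<H$. By then $v$ has reached $N$, no other vertex has, and $u_{1-\beta}$ is still below $N-U$. The run selects $u_\beta$. ∎

Solve runs in polynomial space, so Lemma 1 and Theorem 3 give the following.

**Corollary 1.** Under round-robin lifting, and under the FIFO policy, it is PSPACE-complete to decide whether the strategy returned by Solve uses a given edge. Under the random policy, the returned strategy cannot be sampled in polynomial time within total variation distance $1/4$, unless BPP = PSPACE.

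## 6 A policy whose outcome is predictable

Number the vertices by non-decreasing priority. The *innermost policy* always lifts the liftable vertex of $W$ with the largest number. So a vertex is lifted only when all less significant vertices of $W$ are stable. We first show how to compute these stable measures, and then how to skip most of them.

### 6.1 Stabilising part of a game

For $D\subseteq V$, call a measure $x$ *closed on $D$* if $x(w)\ge F_w(x)$ for all $w\in D$. Let $\mathrm{cl}_D(\rho)$ be the least measure $x\ge\rho$ that is closed on $D$. It equals $\rho$ outside $D$. By monotonicity, every maximal sequence of liftings in $D$ leads from $\rho$ to $\mathrm{cl}_D(\rho)$.

Call a computation *easy* if it takes time polynomial in $n$ and $d$, given an oracle for the winning regions of games with at most $\max(d,2)$ priorities.

The next proof compresses a counter game in the style of Bernet, Janin and Walukiewicz [3]. It uses Jurdziński's theorem [11] in the following form. If the least priority on every cycle of a graph is even, then the vertices can be labelled with tuples $s$ such that:

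- digit $j$ is at most the number of vertices of priority $2j-1$;
- on every edge $(w,u)$ with $w$ of rank $j$, the first $j$ digits of $s(w)$ are lexicographically at least those of $s(u)$, strictly so if $w$ has odd priority.

**Lemma 6.** Computing $x=\mathrm{cl}_D(\rho)$ is easy.

*Proof.* By binary search, it suffices to decide whether $x(w)\le a$ for a given $a<N$.

*Cells.* A *$j$-box* is an integer interval $[iB_j,(i+1)B_j)$ within $[0,N)$. Any two boxes are nested or disjoint. Mark $a$ and all values of $\rho$ below $N$. The *cells* are the marked singletons and the maximal boxes without a mark. They partition $[0,N)$, and there are at most $(n+1)(1+\sum_jb_j)$ of them.

Let $w$ have priority $p$ and rank $j$, and let $Z$ be a cell. Call the pair $(w,Z)$ *fine* if $B_j<|Z|$. In that case put $Z^w=Z$. Note that $\mathrm{prog}_p(y)\le\max Z$ then implies $y\le\max Z$.

Otherwise $Z$ lies in a $j$-box $J$, which is a union of cells. Put $\theta=\max J$ if $p$ is even, and $\theta=\min J-1$ if $p$ is odd. For every $c\in Z$,
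$$\mathrm{prog}_p(y)\le c\iff y\le\theta.\tag5$$
Let $Z^w$ be the cell with maximum $\theta$. It is undefined if $\theta=-1$.

*The game.* The positions are the pairs $(w,Z)$, and the first applicable rule below is used.

1. If $\rho(w)>\max Z$, then $\Diamond$ loses.
2. If $w\notin D$, then $\Diamond$ wins.
3. If $Z^w$ is undefined, then $\Diamond$ loses.
4. Otherwise the position has the owner and priority of $w$, and a move to $(u,Z^w)$ for each successor $u$ of $w$.

We claim that $\Diamond$ wins $(w,Z)$ exactly when $x(w)\le\max Z$. Taking $Z=\{a\}$ then proves the lemma.

Suppose that $x(w)\le\max Z$. Let $\Diamond$ choose successors $u$ with $\mathrm{prog}_p(x(u))\le x(w)$. All moves of $\Box$ satisfy this inequality too. Such moves preserve the bound by the current cell, so rules 1 and 3 never end the play. Suppose the least priority seen infinitely often were $2j-1$. Then $\lfloor x(\cdot)\rfloor_j$ would eventually never increase along the play, and would decrease infinitely often. This is impossible, so $\Diamond$ wins.

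Conversely, fix a positional strategy that wins on the whole winning region $R$ of $\Diamond$. For each cell $Z$, form a graph on the positions $(w,Z)\in R$. At fine, non-terminal positions, keep the moves consistent with the strategy. Give all other positions priority 0 and just a self-loop. Every cycle has even least priority.

Apply Jurdziński's theorem to this graph and read the tuples as numbers $s(w,Z)$, with the weights $B_j$. Only digits with $B_j<|Z|$ can be nonzero, and digit $j$ is at most $b_j-1$. Hence $s(w,Z)<|Z|$. Also $\mathrm{prog}_p(s(u,Z))\le s(w,Z)$ on every kept move.

Define $x'=\rho$ outside $D$. For $w\in D$ put
$$x'(w)=\min\{\min Z+s(w,Z):(w,Z)\in R\},$$
or $N$ if the set is empty. If $(w,Z)\in R$, then $\rho(w)\le\max Z$, and so $\rho(w)\le\min Z$ because $\rho(w)$ is marked. Therefore $x'\ge\rho$, and $x'(w)\le\min Z+s(w,Z)\le\max Z$ for all $(w,Z)\in R$.

Let $w\in D$, let $Z$ attain the minimum, and let $u$ be a successor consistent with the strategy at $(w,Z)$. If $(w,Z)$ is fine, then $B_j$ divides $\min Z$, so
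$$\mathrm{prog}_p(x'(u))\le\min Z+\mathrm{prog}_p(s(u,Z))\le x'(w).$$
If it is not fine, then $x'(u)\le\theta$, and (5) gives $\mathrm{prog}_p(x'(u))\le\min Z\le x'(w)$. Thus $x'$ is closed on $D$. Hence $x\le x'$, which proves the claim. ∎

### 6.2 Skipping to the first top

**Lemma 7.** Let $\rho<N$ on $D$. Computing the measure at which the lifting loop on $D$ stops under the innermost policy is easy.

*Proof.* If $\mathrm{cl}_D(\rho)<N$ on $D$, return it. Otherwise the loop ends when some vertex reaches $N$.

Let $y$ be the vertex of $D$ with the smallest number, and put $D'=D\setminus\{y\}$. For $\rho(y)\le c\le N$, define
$$x_c=\mathrm{cl}_{D'}(\rho[y\mapsto c]),\qquad f(c)=\max(c,F_y(x_c)).$$
Call $c$ *safe* if $x_c<N$ on $D$. Safety is downward closed. Put $c_0=\rho(y)$ and $c_{i+1}=f(c_i)$.

While these values are safe, the policy stabilises $D'$ at $x_{c_i}$ and then lifts $y$ to $c_{i+1}$. The next stable measure is indeed $x_{c_{i+1}}$, because
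$$\rho[y\mapsto c_{i+1}]\le x_{c_i}[y\mapsto c_{i+1}]\le x_{c_{i+1}}.$$
The sequence strictly increases up to its first unsafe member $c_t$. If $t=0$, we recurse on $(D',\rho)$. Otherwise the run reaches $\rho'=x_{c_{t-1}}[y\mapsto c_t]$. We return $\rho'$ if $c_t=N$, and otherwise recurse on $(D',\rho')$. There is at most one recursive call, so it remains to find $c_{t-1}$.

Let $y$ have rank $j$, and put $B=B_j$. All vertices of $D$ have rank at least $j$, and $c_1,\dots,c_t$ are multiples of $B$. For a multiple $c$ of $B$, call the integer $(f(c)-c)/B$ its *stride*.

*Strides do not increase.* Let $c+B\le N$. Obtain $x'$ from $x_c$ by adding $B$ to all values on $D$, capped at $N$. By the bound on ranks, $F_w(x')\le\min(N,F_w(x_c)+B)$ for $w\in D$. So $x'$ is closed on $D'$, and $x_{c+B}\le x'$. It follows that $f(c+B)\le f(c)+B$.

*Few strides are large.* Let $c$ be a safe multiple of $B$. Call $\lfloor x_c(w)/B\rfloor$ the *height* of $w$, and put
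$$S=\{\lfloor\rho(u)/B\rfloor:u\in V\},\qquad S_c=S\cup\{c/B\}.$$
We claim that if $e$ is a height and $e,e-1\notin S_c$, then $e-1$ is also a height.

Suppose not, and subtract $B$ from the values of all vertices of height $e$. These vertices lie in $D'$, and their values stay above $\rho$. Let $w$ be one of them, with priority $p$, and let $u$ be a successor with $\mathrm{prog}_p(x_c(u))\le x_c(w)$. The height of $u$ is at most $e$. If it is $e$, both sides of the inequality drop by $B$. Otherwise it is at most $e-2$, and the left side is at most $(e-1)B$. In both cases the inequality survives. So the smaller measure is still closed on $D'$, contradicting the minimality of $x_c$.

There are at most $n$ heights, so every height lies in $S_c+\{0,\dots,n\}$. Hence $f(c)/B\in S_c+\{0,\dots,n+1\}$. A stride larger than $n+1$ therefore takes $f(c)/B$ into the fixed set $S+\{0,\dots,n+1\}$. As the $c_i$ increase, this happens at most $n(n+2)$ times.

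The two observations split $c_1,\dots,c_{t-1}$ into $O(n^2)$ arithmetic progressions. From a safe member $c$ with stride $g$, find the largest $i$ such that $c+igB$ is safe and has stride $g$. This condition is monotone in $i$, so binary search and Lemma 6 apply. Continue from $c+(i+1)gB$ until an unsafe value is met. ∎

**Theorem 4.** The output of Solve under the innermost policy can be computed in time polynomial in $n$ and $d$, given an oracle for the winning regions of parity games with at most $\max(d,2)$ priorities.

*Proof.* Run Solve, and replace each of the $O(n)$ executions of its lifting loop by Lemma 7. ∎

With the solver of [12], the running time is quasi-polynomial. For fixed $d$ it is polynomial, with an exponent independent of $d$. With the polynomial-time solver of the preprint [5, Theorem 1], it is polynomial for all $d$. Independently of that preprint, parity games lie in NP ∩ coNP, so Theorem 3 cannot extend to all schedules unless NP = PSPACE.

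## 7 Conclusions and Future Work

We have established two facts about the strategy that Solve derives for player odd.

1. It is hard to compute under even-handed lifting policies. Assuming SETH, the exponent of [8] is optimal for round-robin lifting on sparse games, and for $d\ge6$ it is within 2 of optimal for all sweep schedules. For unbounded $d$, the problem is PSPACE-hard for all balanced schedules at once.
2. Under the innermost policy, computing it reduces in polynomial time to solving parity games.

The gap between Theorems 1 and 2 remains open, as does the exact exponent for dense games. Sections 4 and 5 use self-loops, which some solvers remove in preprocessing, while Section 3 uses none. We do not know whether Theorem 3 holds without them. Nor do we know whether it holds for schedules in which the frequencies of the vertices may differ by a constant factor.
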